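# Shrinkage Estimation for Multivariate Hidden Markov Models without a State Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider high-dimensional data whose covariance matrix switches between $K$ hidden states. Fiecas, Franke, von Sachs and Tadjuidje proved an optimality property of linear shrinkage in this model when an oracle reveals the states. We remove the oracle. A polynomial-time spectral estimator matches, with leading constant one, the best linear shrinkage estimator built from the true states and tuned with the true covariance matrices. It needs no separation between the states and no starting value. In dimension $p$, with centred data and bounded eigenvalues, its excess scaled Frobenius risk is $O(1/p)$, uniformly in the sample size $T$ and the state sequence. This holds even against the best linear combination of the identity and all $T$ outer products of the data, and the rate is optimal. The comparison with linear shrinkage extends to arbitrary unknown state means. For well-conditioned, non-spherical covariance matrices and $p=O(T)$, the oracle is asymptotically unnecessary if $p/\sqrt T\to\infty$, whereas no estimator can match it uniformly if $p/\sqrt T\to0$.

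**Keywords:** Hidden Markov models, High-dimensional covariance matrices, Oracle inequality, Singular value shrinkage

## 1 Introduction

The returns of a large portfolio pass through calm and turbulent periods. A hidden Markov model (HMM) describes this by giving each regime its own covariance matrix. Estimating these matrices is hard for two reasons: a regime may contribute few observations compared with the dimension, and we do not know which observations these are.

Fiecas, Franke, von Sachs and Tadjuidje [6] address the first difficulty by shrinkage. Their Theorem 1 shows that an estimated shrinkage weight is asymptotically as good as the optimal one. Both estimators in that theorem are computed from the true states. For hidden states they propose an EM algorithm, which the theorem does not cover. Our goal is to obtain such a comparison for an estimator that sees only the data, and to determine when this is possible.

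The model is that of [6]. We observe
$$X_t=\mu_{S_t}+\Sigma_{S_t}^{1/2}\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,T,\tag{1}$$
with unobserved states $S_t\in\{1,\dots,K\}$. Throughout, $p\ge2$ and $T\ge K^2$.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and matrices. Losses are measured in the scaled Frobenius norm $\|B\|^2=|B|^2/p$. The operator norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|_r$ is the $L^r$ norm of a real random variable. Put
$$\lambda=\max_k\|\Sigma_k\|_{\rm op}>0,\qquad \tau=\max_k\operatorname{tr}\Sigma_k,\qquad \operatorname{dev}B=B-\frac{\operatorname{tr}B}{p}I .$$
We use the following assumptions, with constants $\kappa,\omega\ge1$ independent of $p$ and $T$.

**C1)** The $\varepsilon_t$ are i.i.d. with mean $0$ and covariance $I$, and are independent of the states. For all symmetric $B$, $\|\varepsilon_t'B\varepsilon_t-\operatorname{tr}B\|_4\le\kappa|B|$.

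**C2)** $\operatorname{tr}\Sigma_k\ge\tau/\omega$ for all $k$.

**C3)** $S_t$ is a stationary, irreducible, aperiodic Markov chain, with a fixed transition matrix $\mathbf A$ and stationary distribution $\pi$.

C1) holds for independent coordinates with bounded eighth moments [1, Lemma B.26]. Eighth moments are also assumed in [6], and the calculation (20) there factorizes fourth moments as for independent coordinates. C2) says that the total variances of the states are comparable. The $\Sigma_k$ may be singular, arbitrarily close, or equal. Our finite-sample bound does not use C3).

Linear shrinkage was developed by Ledoit and Wolf [10] and extended to dependent data by Sancetta [15]. Raninen, Tyler and Ollila [14] improve it for several populations by pooling their sample covariance matrices. These results require the population of each observation to be known. The same is true of nonlinear eigenvalue shrinkage [11], whose benchmark is different and is not treated here. Städler and Mukherjee [16] fit high-dimensional HMMs by penalizing towards sparse precision matrices.

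Clustering by differences in covariance is studied in [3, 4], and clustering of anisotropic Gaussian mixtures in [2]. There the aim is to recover labels, which requires separation. For HMMs with two symmetric location components, optimal rates are known for the mean [9, 20] and for the labels [7]. With independent labels, the squared-error rate for a mean in dimension $d$ is $\sqrt{d/T}+d/T$ [19]. Setting $d\asymp p^2$ suggests the threshold found below. We know of no earlier result that attains the oracle shrinkage loss for covariance matrices, with constant one, from unlabelled and unseparated states.

Section 2 defines the benchmarks and the estimator and states the main theorem. Section 3 gives lower bounds. The proofs follow the references.

## 2 Shrinkage Estimation with Hidden States

### 2.1 Defining the loss and the oracle benchmarks

Let $n_k$ be the number of visits to state $k$; unvisited states are omitted. Let $\widetilde\Sigma_k^{\rm o}$ be the sample covariance matrix of these observations, centred at their sample mean and divided by $n_k$. The first benchmark is
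$$L_k^{\rm o}=\min_{|a|\le2,\ \beta\in\mathbb R}\|a\widetilde\Sigma_k^{\rm o}+\beta I-\Sigma_k\|^2 .$$
This oracle knows the states and chooses its weights using $\Sigma_k$ and the realized sample.

The estimators of $\pi_k\Sigma_k$ in Theorem 1 of [6] have the form $(1-w)(n_k/T)\widetilde\Sigma_k^{\rm o}+\beta I$ with $0\le w\le1$. In particular, their optimally weighted estimator $\Sigma_k^{s,\rm o}$ satisfies
$$\pi_k^2L_k^{\rm o}\le\|\Sigma_k^{s,\rm o}-\pi_k\Sigma_k\|^2\tag{2}$$
whenever $n_k\le2\pi_kT$. Under C3) this event has probability tending to one. We take $\Sigma_k$ as the target because $\pi_k$ need not be identifiable when states coincide.

A stronger oracle may pool across states, as in [14]:
$$L_k^{\rm pool}=\min_{|a_l|\le2,\ \beta\in\mathbb R}\Big\|\sum_{l}a_l\widetilde\Sigma_l^{\rm o}+\beta I-\Sigma_k\Big\|^2\le L_k^{\rm o}.$$
For centred data we allow a separate weight for every observation. Given vectors $x=(x_1,\dots,x_T)$, put
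$$\mathcal V(x)=\operatorname{span}\{I,x_1x_1',\dots,x_Tx_T'\},\qquad L_k^*(x)=\min_{B\in\mathcal V(x)}\|B-\Sigma_k\|^2 .$$
When the means are known to vanish, so that no centring is needed, $\mathcal V(X)$ contains all the estimators above. It also contains every covariance iterate of the shrinkage EM algorithm of [6], from any starting value.

A feasible procedure returns matrices $\hat\Sigma_1,\dots,\hat\Sigma_K$ and a path $\hat S_1,\dots,\hat S_T$. Its loss in state $k$ is
$$L_k=\frac1{n_k}\sum_{t:S_t=k}\|\hat\Sigma_{\hat S_t}-\Sigma_k\|^2\ \ge\ \min_j\|\hat\Sigma_j-\Sigma_k\|^2 .\tag{3}$$
This loss is invariant under relabelling. It charges both for inaccurate matrices and for assigning them to the wrong times.

### 2.2 Asymptotic size of the oracle loss

Put $d_k=\|\operatorname{dev}\Sigma_k\|$ and $v_k=(\operatorname{tr}\Sigma_k)^2/(p\pi_kT)$. The next lemma is the Ledoit–Wolf risk formula [10] in our setting.

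**Lemma 1** *Under C1)–C3), if $T\to\infty$ and $\tau/\lambda\to\infty$, then*
$$L_k^{\rm o}=(1+o_P(1))\,\frac{d_k^2v_k}{d_k^2+v_k}.$$

For $\lambda\asymp1$ and $\tau\asymp p$, the oracle loss is therefore of order $\min(d_k^2,p/T)$.

### 2.3 A matrix of shrinkage weights and the resulting estimator

We shrink first and assign states afterwards. The $K$ scalar weights are replaced by one $T\times T$ matrix, which can be computed without labels.

**Algorithm 1** Input: $x_1,\dots,x_T\in\mathbb R^p$ and $K$.

1. Put $Y_t=\operatorname{dev}(x_tx_t')$ and $U_t=Y_t/|Y_t|$, with $U_t=0$ if $Y_t=0$. Form the Gram matrix $\Gamma=(\langle U_s,U_t\rangle)_{s,t}$.
2. Apply $\phi(y)=1/\max(y,1)$ to the eigenvalues of $\Gamma$ to obtain $W=\phi(\Gamma)$. Set
$$Z_t=x_tx_t'-|Y_t|\sum_sW_{ts}U_s .$$
3. Regard the $Z_t$ as the rows of an array $Z$. Let $\bar Z$ be its singular value decomposition truncated at rank $K$.
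4. Cluster the rows of $\bar Z$ by $K$-means, with cost at most $\rho$ times the minimum. Return the labels $\hat S_t$ and the cluster means $\hat\Sigma_j$.

Here $\rho$ is any fixed constant. Trying all $K$-subsets of the rows as centres gives $\rho=2$, and a constant $\rho$ is attainable in time polynomial in $K$ as well [8].

Step 2 is a positive-part Efron–Morris rule [5], applied to normalized outer products; see [13] for an oracle inequality for the Efron–Morris estimator in Gaussian noise. Steps 3 and 4 are standard in spectral clustering [12].

As motivation, suppose there is one state. Then $\Gamma$ is roughly $I+(pd_1^2/\tau^2)\mathbf 1\mathbf 1'$, and $\phi$ maps its leading eigenvalue to the Ledoit–Wolf weight $v_1/(d_1^2+v_1)$.

Unknown means are removed beforehand. Split the times into two folds, odd and even. Let $R_t$ be the projection onto the $\min(K,p)$ leading right singular vectors of the data matrix of the fold not containing $t$. Use the input
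$$x_t=(I-R_t)X_t .\tag{4}$$

**Theorem 1** *Let the data follow (1), and assume C1) and C2).*

*a) Let all $\mu_k=0$, and run Algorithm 1 with $x_t=X_t$. For every state sequence, $L_k\ge L_k^*(X)$ for all $k$, and*
$$\mathbb E\Big[\sum_k\frac{n_k}T\big(L_k-L_k^*(X)\big)\,\Big|\,S_1,\dots,S_T\Big]\le\frac{CK\lambda^2}{p},$$
*where $C$ depends only on $\kappa,\omega,\rho$.*

*b) Let the means be arbitrary, assume C3), and use the input (4). As $T\to\infty$, with $p$, $\mu_k$ and $\Sigma_k$ depending on $T$ in any way,*
$$L_k\le L_k^{\rm pool}+O_P\Big(\frac{(\lambda+\tau/T)^2}{p}\Big),\qquad k=1,\dots,K .$$

*c) In the setting of b), if $\tau/\lambda\to\infty$ and $d_k>0$, then*
$$L_k\le L_k^{\rm o}\Big\{1+O_P\Big(\frac{\lambda^2T}{\tau^2}+\frac1T+\frac{(\lambda+\tau/T)^2}{pd_k^2}\Big)\Big\}.$$

For comparison, the high-dimensional case of Theorem 1 in [6] assumes $d_k^2\asymp p^{\gamma-1}$ for some $\gamma>0$, and $p^{2-\gamma}=o(T)$. Since $\|\Sigma_k\|$ is bounded there, this forces $\gamma\le1$ and $p=o(T)$. The optimal shrinkage weight then tends to zero.

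Now take $\lambda\asymp1$, $\tau\asymp p$, $d_k^2\asymp p^{\gamma-1}$ and $\sqrt T\ll p=O(T)$. Part c) and (2) give
$$\pi_k^2L_k\le\|\Sigma_k^{s,\rm o}-\pi_k\Sigma_k\|^2\,\big\{1+O_P(T/p^2+p^{-\gamma})\big\}.$$
The benchmark is the one in part c) of their theorem, but our estimator does not use the states. The condition $p^{2-\gamma}=o(T)$ is also gone, so shrinkage may have a first-order effect. If $d_k\asymp1$, the relative remainder tends to zero throughout $\sqrt T\ll p\ll T^2$. The inequality is one-sided because pooling can improve on $L_k^{\rm o}$.

The matrices $\hat\Sigma_j$ need not be positive definite. One may raise their eigenvalues to zero, or to any known lower bound for the eigenvalues of all the $\Sigma_k$. This is a projection onto a convex set containing every $\Sigma_k$, so all the upper bounds remain valid.

## 3 Lower Bounds

Theorem 1 c) gives no asymptotic efficiency for $p=O(\sqrt T)$, a range which [6] covers when the states are known. The next theorem shows that the restriction is necessary up to the boundary case $p\asymp\sqrt T$.

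**Theorem 2** *Let the noise be Gaussian and the means zero. Fix any chain satisfying C3) with $K\ge2$. There is $c>0$, depending only on $\mathbf A$, such that every estimator based on $X_1,\dots,X_T$ and $\mathbf A$ has the following properties.*

*a) For all $p,T,\lambda$ there are multiples $\Sigma_k$ of the identity, between $\lambda I/2$ and $\lambda I$, for which all three oracle losses vanish and*
$$\mathbb P\Big(\sum_k\frac{n_k}TL_k\ge\frac{c\lambda^2}p\Big)\ge c .$$

*b) If $p\le\sqrt T$, there are $\Sigma_k$ with eigenvalues in $[3/4,5]$ and $d_k\ge1/2$ for which*
$$\mathbb P\Big(\min_j\|\hat\Sigma_j-\Sigma_1\|^2\ge\frac c{\sqrt T}\Big)\ge\frac12 .$$

For fixed $K$, part a) shows that the remainder in Theorem 1 a) has the optimal order. So does the remainder in Theorem 1 b) when $\tau=O(\lambda T)$, which includes every case with $p=O(T)$. We do not claim optimality of the factor $K$ or of the term $\tau/T$.

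In part b), $L_1^{\rm o}\le\|\widetilde\Sigma_1^{\rm o}-\Sigma_1\|^2=O_P(p/T)$. Thus, when $p=o(\sqrt T)$, every feasible estimator loses a factor of order at least $\sqrt T/p$ at some parameter. This holds even for the weaker loss on the right of (3).

## Proofs and Technical Lemmas

Until the proof of Theorem 2 we condition on the states. The algorithm is scale equivariant, so we take $\lambda=1$. Then $1\le\tau\le p$ and $|\Sigma_k|^2\le\tau$.

Symmetric matrices are regarded as vectors in a Euclidean space. A family such as $(Y_t)$ is identified with the array $Y$ having these rows, so $YY'$ is its Gram matrix. We write $\operatorname{off}(B)$ for $B$ with its diagonal set to zero. Note that $\|\operatorname{off}(B)\|_{\rm op}\le2\|B\|_{\rm op}$.

Let $P$ be the projection onto the span of $\operatorname{dev}\Sigma_1,\dots,\operatorname{dev}\Sigma_K$, and let $P^\perp$ be its complement. Put
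$$\eta_t=\Sigma_{S_t}^{1/2}\varepsilon_t,\qquad M_t=\operatorname{dev}\Sigma_{S_t},\qquad \xi_t=\operatorname{dev}(\eta_t\eta_t')-M_t,$$
$$\zeta_t=|\eta_t|^2-\operatorname{tr}\Sigma_{S_t},\qquad \zeta=\max_t\zeta_t^2/\tau .$$
The array with rows $\xi_t$ is $\Xi$. From C1),
$$\|\langle\xi_t,B\rangle\|_4\le\kappa|B|,\quad \|\langle\eta_t,u\rangle\|_8^2\le2\kappa|u|^2,\quad \|\zeta_t\|_4\le\kappa\sqrt\tau,\quad \mathbb E\zeta^2\le\kappa^4T .\tag{5}$$
Since $|\zeta_t|\le\sqrt{\tau\zeta}$, C2) gives
$$\frac{\tau}{2\omega}-\omega\zeta\le|\eta_t|^2\le2\tau+\zeta,\qquad |\xi_t|\le3\tau+\zeta .\tag{6}$$
We also use $|\operatorname{dev}(xx')|=\sqrt{1-1/p}\,|x|^2\ge|x|^2/2$.

The first lemma combines the decoupling argument for Gram matrices in [18] with the following special case of Tikhomirov [17, Theorem 1].

*Let $w_1,\dots,w_{2n}$ be i.i.d. centred vectors in $\mathbb R^n$ with identity covariance and $\|\langle w_i,u\rangle\|_4\le3|u|$ for all $u$. Then, for an absolute constant $C$ and with probability at least $1-1/n$,*
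$$\Big\|\sum_iw_iw_i'\Big\|_{\rm op}\le C\big(n+\max_i|w_i|^2\big).\tag{7}$$

**Lemma 2** *Let an array $z$ have at most $T$ independent rows $z_t$, of any finite dimension, with $\|\langle z_t,u\rangle\|_4\le\sigma|u|$ for all $u$. Put $m=\mathbb E\max_t|z_t|^2$. For an absolute constant $C$:*

*a) $\mathbb E\|z\|_{\rm op}^2\le C(T\sigma^2+m)$.*

*b) If the rows are centred, $\mathbb E\|\operatorname{off}(zz')\|_{\rm op}^2\le CT\sigma^2(T\sigma^2+m)$.*

**Proof:** The row means have norm at most $\sigma$, so their array has operator norm at most $\sigma\sqrt T$. We may therefore assume centred rows. We may also assume $\sigma=1$ and, by adding zero rows, that there are exactly $T$ rows.

i) We first prove a) when the dimension is at most $T$. Embed the rows in $\mathbb R^n$ with $n=4T$. Draw $2n$ independent uniform indices from $\{1,\dots,T\}$. Use $z_t$ at the first occurrence of $t$, and independent copies at later occurrences. This gives i.i.d. vectors $y_1,\dots,y_{2n}$. Every index is drawn with probability at least $1/2$, so Jensen's inequality gives $\mathbb E\|z\|_{\rm op}^2\le2\mathbb E\|y\|_{\rm op}^2$. By independence of the $z_t$,
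$$\mathbb P(\max_i|y_i|>u)\le8\min\Big\{1,\sum_t\mathbb P(|z_t|>u)\Big\}\le16\,\mathbb P(\max_t|z_t|>u).$$

The covariance of $y_i$ is at most $I$. Add independent centred Gaussian vectors to obtain $w_i$ with covariance $I$. These satisfy the hypotheses of (7), and
$$m_w:=\mathbb E\max_i|w_i|^2\le C(T+m).$$
Put $f=\|w\|_{\rm op}$. Jensen's inequality gives $\mathbb E\|y\|_{\rm op}^2\le\mathbb Ef^2$. By (7) and Markov's inequality, $f^2\le C(T+m)$ with probability at least $1/2$.

Let $f_i$ be the operator norm with row $i$ set to zero, and let $a$ be a leading unit left singular vector of $w$. Then $0\le f-f_i\le|a_i||w_i|$. The Efron–Stein inequality gives
$$\operatorname{var}f\le\mathbb E\sum_i(f-f_i)^2\le m_w .$$
Together with the bound on the median, this yields $\mathbb Ef^2\le C(T+m)$.

ii) In general dimension, put $h^2=\mathbb E\|\operatorname{off}(zz')\|_{\rm op}^2$, which is finite. Separating the diagonal gives $\mathbb E\|z\|_{\rm op}^2\le m+h$.

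If $\Delta$ is diagonal with independent Bernoulli$(1/2)$ entries, then $\operatorname{off}(zz')=4\,\mathbb E_\Delta[\Delta zz'(I-\Delta)]$. Hence
$$h^2\le16\max_{\mathcal I}\mathbb E\|z_{\mathcal I}z_{\mathcal I^c}'\|_{\rm op}^2,$$
where $\mathcal I$ ranges over deterministic sets of rows.

Given $z_{\mathcal I^c}$, the vectors $z_{\mathcal I^c}z_s$, $s\in\mathcal I$, are independent and have dimension at most $T$. They satisfy the moment hypothesis with $\sigma=\|z_{\mathcal I^c}\|_{\rm op}$. By i),
$$\mathbb E\|z_{\mathcal I}z_{\mathcal I^c}'\|_{\rm op}^2\le CT(m+h)+C\,\mathbb E\max_{s\in\mathcal I}\sum_{t\notin\mathcal I}\langle z_s,z_t\rangle^2 .$$
Given $z_{\mathcal I}$, the sum has mean at most $T|z_s|^2$ and variance at most $T|z_s|^4$. The conditional expectation of its maximum is thus at most
$$T\max_s|z_s|^2+\Big(T\sum_s|z_s|^4\Big)^{1/2}\le2T\max_s|z_s|^2 .$$
Therefore $h^2\le CT(m+h)$, which implies $h^2\le CT(T+m)$. Both assertions follow. ∎

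The next lemma is deterministic. It produces the leading constant one and uses no separation of the states.

**Lemma 3** *Run Algorithm 1 on any input $x$. Put $N=YP^\perp$ and $b=8\omega$. Suppose that $\theta\ge1$ satisfies*

*(i) $\tau/b-\theta\le|Y_t|\le b\tau+\theta$ for all $t$,*

*(ii) $\|(Y-M)P\|_{\rm op}\le\theta$,*

*(iii) $\|\operatorname{off}(NN')\|_{\rm op}\le\theta(\tau+\theta)$,*

*(iv) $p^{-1}\sum_t(|x_t|^2-\operatorname{tr}\Sigma_{S_t})^2\le\theta^2$.*

*Then $L_k\ge L_k^*(x)$ for all $k$, and*
$$\sum_kn_k\big(L_k-L_k^*(x)\big)\le CK\theta^2/p,$$
*where $C$ depends only on $\omega$ and $\rho$.*

**Proof:** Let $D=\operatorname{diag}(|Y_t|)$, and let $\Pi$ project onto the span of the $Y_t$. We first show that
$$\|N\Pi-DWU\|_{\rm op}\le C\theta .\tag{8}$$
By (ii) and $|M_t|^2\le\tau$, we have $|PY_t|^2\le2\tau+2\theta^2$. The diagonal entries of $NN'-D^2$ are $-|PY_t|^2$. With (iii), this gives
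$$\|NN'-D^2\|_{\rm op}\le3\theta(\tau+\theta).\tag{9}$$

Suppose first that $\theta\ge\tau/(48b^2)$. By (i) and (9), both $\|D\|_{\rm op}$ and $\|N\|_{\rm op}$ are at most $C\theta$. Also $\|WU\|_{\rm op}\le\sup_{y\ge0}\sqrt y\,\phi(y)=1$. This proves (8) in this case.

Suppose now that $\theta<\tau/(48b^2)$. Then $\tau/(2b)\le|Y_t|\le2b\tau$. By (9), the matrix $\Lambda=D^{-1}NN'D^{-1}$ satisfies
$$\|\Lambda-I\|_{\rm op}\le\delta:=24b^2\theta/\tau<1/2 .$$
Since $YY'\succeq NN'$, we have $\Gamma\succeq\Lambda\succeq(1-\delta)I$. Thus $\Pi=U'\Gamma^{-1}U$. Moreover $NU'=NN'D^{-1}=D\Lambda$, so
$$N\Pi-DWU=D\big[(\Lambda-I)\Gamma^{-1}U+(\Gamma^{-1}-\phi(\Gamma))U\big].$$
The first term in the bracket has operator norm at most $\delta/\sqrt{1-\delta}$. So does the second, because $\sqrt y\,(1/y-\phi(y))=(1-y)_+/\sqrt y$. As $\|D\|_{\rm op}\le2b\tau$, (8) follows.

Let $\Sigma_k^*$ be the orthogonal projection of $\Sigma_k$ onto $\mathcal V(x)$, and put
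$$M_t^*=\Sigma^*_{S_t}=\Pi M_t+(\operatorname{tr}\Sigma_{S_t})I/p .$$
Since $Y\Pi=Y$ and $MP=M$, the traceless part of the array $Z-M^*$ is
$$Y-DWU-M\Pi=(Y-M)P\Pi+(N\Pi-DWU).$$
Its scalar part has operator norm at most $\theta$ by (iv). Hence $\|Z-M^*\|_{\rm op}\le C\theta$.

The array $M^*$ has at most $K$ distinct rows, and hence rank at most $K$. So $\|\bar Z-Z\|_{\rm op}\le\|Z-M^*\|_{\rm op}$. Since $\bar Z-M^*$ has rank at most $2K$,
$$|\bar Z-M^*|^2\le8K\|Z-M^*\|_{\rm op}^2\le CK\theta^2 .$$
The array $M^*$ is also a competitor in Step 4. With $\hat M_t=\hat\Sigma_{\hat S_t}$, it follows that $|\hat M-M^*|\le(1+\sqrt\rho)|\bar Z-M^*|$.

Finally, the rows of $Z$, $\bar Z$ and $\hat M$ all lie in $\mathcal V(x)$. By Pythagoras' theorem,
$$\|\hat M_t-\Sigma_{S_t}\|^2=L_{S_t}^*(x)+|\hat M_t-M_t^*|^2/p .$$
Summing over the visits to each state completes the proof. ∎

**Proof of Theorem 1:**

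a) Here $Y=M+\Xi$ and $N=\Xi P^\perp$. By (5) and (6), $\mathbb E\max_t|\xi_t|^2\le C(\tau^2+T)$. Also $\||P\xi_t|^2\|_2\le K\kappa^2$, so
$$\mathbb E\max_t|P\xi_t|^2\le K\kappa^2\sqrt T\le\kappa^2T .$$
Lemma 2 gives
$$\begin{gathered}\mathbb E\|\Xi\|_{\rm op}^2\le C(\tau^2+T),\qquad \mathbb E\|\Xi P\|_{\rm op}^2\le CT,\\ \mathbb E\|\operatorname{off}(\Xi P^\perp\Xi')\|_{\rm op}^2\le CT(\tau^2+T).\end{gathered}\tag{10}$$

Let $g=\|\operatorname{off}(\Xi P^\perp\Xi')\|_{\rm op}$, and let $\theta_0\ge0$ solve $\theta_0(\tau+\theta_0)=g$. Then $\theta_0^2\le\min(g^2/\tau^2,g)$. Using the first bound if $\tau^2\ge T$ and the second otherwise, we get $\mathbb E\theta_0^2\le CT$. The hypotheses of Lemma 3 hold with
$$\theta=1+\omega\zeta+\|\Xi P\|_{\rm op}+\theta_0+\Big(\frac1p\sum_t\zeta_t^2\Big)^{1/2},$$
where (i) follows from (6). By (5), (10) and $\tau\le p$, we have $\mathbb E\theta^2\le CT$. This proves a).

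b) The two-step chain is irreducible by C3). Hence, for some $c>0$ and with probability tending to one, every state occurs at least $cT$ times in each fold. Fix such a state sequence. Constants may now depend on $c$ and $K$, but are uniform over these sequences and over the means. Put $q=1+\tau/T$. We shall verify the hypotheses of Lemma 3 with $\theta=O_P(q\sqrt T)$.

b1) *The residual means.* Lemma 2 a), (5) and (6) give
$$\mathbb E\|\eta\|_{\rm op}^2\le CTq .\tag{11}$$
Let $\mathcal I$ be the fold not containing $t$. Its array of means has rank at most $K$, so $\|X_{\mathcal I}(I-R_t)\|_{\rm op}\le\|\eta\|_{\rm op}$. That array of means, multiplied by $I-R_t$, therefore has operator norm at most $2\|\eta\|_{\rm op}$. Each $\mu_k$ occurs in it at least $cT$ times. Thus $r_t=(I-R_t)\mu_{S_t}$ satisfies
$$\max_t|r_t|^2\le4\|\eta\|_{\rm op}^2/(cT).$$

Fix $c_0\ge1$, and replace $r_t$ by $0$ whenever $|r_t|^2>c_0q$. By (11), this changes the input $x_t=(I-R_t)\eta_t+r_t$ with probability at most $C/c_0$. It therefore suffices to prove b) for the modified input, with constants depending on $c_0$.

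b2) *Moments of the perturbation.* Write
$$x_t=\eta_t+e_t,\qquad e_t=r_t-R_t\eta_t,\qquad G_t=x_tx_t'-\eta_t\eta_t',\qquad H_t=\operatorname{dev}G_t .$$
Then $Y=M+\Xi+H$. Let $J_t$ project onto the span of the range of $R_t$ and $\mu_1,\dots,\mu_K$. It has rank at most $2K$, is constant on each fold, and satisfies $J_te_t=e_t$.

The quantities $R_t,r_t,J_t$ depend only on the fold not containing $t$. Let $\mathbb E_t$ and $\|\cdot\|_{4,t}$ refer to integration over $\varepsilon_t$ alone. For symmetric $B$ not depending on $\varepsilon_t$, we claim that
$$\|\langle G_t,B\rangle\|_{4,t}\le Cq|BJ_t|,\qquad \||e_t|^2\|_{4,t}\le Cq,\qquad \||G_t|\|_{4,t}\le C\sqrt{\tau q}.\tag{12}$$
For the first bound, expand
$$\langle G_t,B\rangle=\eta_t'(R_tBR_t-R_tB-BR_t)\eta_t+2r_t'B(I-R_t)\eta_t+r_t'Br_t .$$
The matrix in the quadratic form has rank at most $2K$ and Frobenius norm at most $3|BJ_t|$. The mean of that form is therefore $O(|BJ_t|)$, and C1) bounds its fluctuation by the same order. For the other two terms, use (5) and $|Br_t|\le|BJ_t|\sqrt{c_0q}$.

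The second bound in (12) follows from (5), since $R_t$ has rank at most $K$. The third follows from $|G_t|\le2|\eta_t||e_t|+|e_t|^2$, Hölder's inequality, $\||\eta_t|^2\|_4\le C\tau$ and $q\le2\tau$.

By (12), $\max_t|e_t|^2=O_P(q\sqrt T)$. Together with (6) and
$$|\eta_t|^2/2-|e_t|^2\le|x_t|^2\le2|\eta_t|^2+2|e_t|^2,$$
this gives (i). Applying (12) to an orthonormal basis of the range of $P$, and to $I/\sqrt p$, gives
$$\mathbb E|HP|^2+\frac1p\sum_t\mathbb E(\operatorname{tr}G_t)^2\le CTq^2 .\tag{13}$$
With (5) and (10), this gives (ii) and (iv).

b3) *The off-diagonal Gram matrix.* Now $N=(\Xi+H)P^\perp$. For (iii) we must show
$$\|\operatorname{off}(NN')\|_{\rm op}=O_P(h),\qquad h=q\sqrt T\,(\tau+q\sqrt T).$$
The term $\Xi P^\perp\Xi'$ is covered by (10).

Split $H=H^{(1)}+H^{(2)}$, where $H^{(1)}_t=H_t1\{|G_t|^2\le Tq^2\}$. Within each fold, the rows of $H$ and of $H^{(1)}$ are independent given the other fold. By (12), Lemma 2 a) applies conditionally with $\sigma=Cq$. Since $\mathbb E\max_t|G_t|^2\le C\sqrt T\tau q$, we obtain
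$$\mathbb E\|H\|_{\rm op}^2\le Ch,\qquad \mathbb E\|H^{(1)}\|_{\rm op}^2\le CTq^2 .$$
The first bound covers $HP^\perp H'$. It remains to treat the cross term
$$\Xi P^\perp H'=\Xi P^\perp H^{(1)\prime}-(\Xi P)(H^{(2)}P)'+\Xi H^{(2)\prime}.$$
The first two summands have operator norm $O_P(h)$, by (10), (13) and the bound on $H^{(1)}$.

For the last summand, let $s\ne t$. Then $\xi_s$ is traceless and does not depend on $\varepsilon_t$. The Cauchy–Schwarz and Markov inequalities and (12) give
$$\mathbb E_t\langle\xi_s,H_t^{(2)}\rangle^2\le Cq^2|\xi_sJ_t|^2\,\frac{(\mathbb E_t|G_t|^4)^{1/2}}{Tq^2}\le\frac{C\tau q}{T}|\xi_sJ_t|^2 .$$
The variable $V_t=\sum_{s\ne t}|\xi_sJ_t|^2$ does not depend on $\varepsilon_t$ either. With the convention $0/0=0$, it follows that
$$\mathbb E\sum_tV_t^{-1}\sum_{s\ne t}\langle\xi_s,H_t^{(2)}\rangle^2\le C\tau q .$$
Since $\xi_s=\eta_s\eta_s'-\Sigma_{S_s}-\zeta_sI/p$ and $J_t$ has rank at most $2K$,
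$$\max_tV_t\le C\Big(\|\eta\|_{\rm op}^2\max_s|\eta_s|^2+T+\sum_s\frac{\zeta_s^2}{p^2}\Big)=O_P\big(Tq(\tau+\sqrt T)\big).$$
Consequently
$$|\operatorname{off}(\Xi H^{(2)\prime})|^2=O_P\big(Tq^2\tau(\tau+\sqrt T)\big)=O_P(h^2).$$
This proves (iii). The summands in Lemma 3 are nonnegative and $n_k\ge cT$, so
$$L_k\le L_k^*(x)+O_P(q^2/p).\tag{14}$$

b4) *Comparison with the oracle.* Let $a_1,\dots,a_K,\beta$ attain $L_k^{\rm pool}$. Optimality of $\beta$ shows that the error matrix is
$$F=\operatorname{dev}\Big(\sum_la_l\widetilde\Sigma_l^{\rm o}-\Sigma_k\Big).$$
As $\|\widetilde\Sigma_l^{\rm o}\|_{\rm op}\le\|\eta\|_{\rm op}^2/n_l$, (11) gives $\|F\|_{\rm op}=O_P(q)$.

Replace each $\widetilde\Sigma_l^{\rm o}$ in the oracle estimator by $n_l^{-1}\sum_{S_t=l}x_tx_t'$. This gives an element of $\mathcal V(x)$ with error $F+\Delta$, where
$$\Delta=\sum_la_l\Big(\frac1{n_l}\sum_{S_t=l}G_t+\bar\eta_l\bar\eta_l'\Big),\qquad \bar\eta_l=\frac1{n_l}\sum_{S_t=l}\eta_t .$$
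Since $(I-J_t)G_t(I-J_t)=0$, a linear combination of the $G_t$ from one fold has rank at most $4K$. Hence $\Delta$ has rank at most $9K$. Also $\|x\|_{\rm op}\le2\|\eta\|_{\rm op}+\sqrt{c_0Tq}$, so $\|\Delta\|_{\rm op}=O_P(q)$. Therefore
$$pL_k^*(x)\le|F|^2+18K\|F\|_{\rm op}\|\Delta\|_{\rm op}+9K\|\Delta\|_{\rm op}^2=pL_k^{\rm pool}+O_P(q^2).$$
Together with (14), this proves b).

c) Divide the remainder in b) by the expression in Lemma 1. Then use $L_k^{\rm pool}\le L_k^{\rm o}$ and $v_k\asymp\tau^2/(pT)$. ∎

**Proof of Lemma 1:** All sums run over the visits to state $k$, and $n_k/T\to\pi_k$ in probability. With $\bar\xi=n_k^{-1}\sum_t\xi_t$, put
$$F=\operatorname{dev}(\widetilde\Sigma_k^{\rm o}-\Sigma_k)=\bar\xi-\operatorname{dev}(\bar\eta_k\bar\eta_k').$$
The last term has Frobenius norm $O_P(\tau/T)=o_P(\tau/\sqrt T)$. We have $p\ge\tau\to\infty$ and
$$\big||\xi_t|-\sqrt{1-1/p}\,\operatorname{tr}\Sigma_k\big|\le|\zeta_t|+\sqrt\tau .$$
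So (5) gives $n_k^{-1}\sum_t|\xi_t|^2=(1+o_P(1))(\operatorname{tr}\Sigma_k)^2$. By independence and (5), $\sum_{s\ne t}\langle\xi_s,\xi_t\rangle$ has second moment at most $Cn_k^2\tau^2$. Hence $\|F\|^2=(1+o_P(1))v_k$.

For a deterministic unit matrix $B$, (5) gives $\langle\bar\xi,B\rangle=O_P(T^{-1/2})$. Thus $p^{-1}\langle F,\operatorname{dev}\Sigma_k\rangle=o_P(1)\,d_k\sqrt{v_k}$. After minimizing over $\beta$, the oracle loss at $a$ is
$$\|aF-(1-a)\operatorname{dev}\Sigma_k\|^2=(1+o_P(1))\big\{a^2v_k+(1-a)^2d_k^2\big\},$$
uniformly in $a$. The expression in braces is smallest at $a=d_k^2/(d_k^2+v_k)\in[0,1]$, which gives the claim. ∎

**Proof of Theorem 2:**

a) Choose $\ell$ such that the smallest entry $a$ of $\mathbf A^\ell$ is positive. Put $u=(8\ell p)^{-1/2}$, $\Sigma_1=\lambda(1-u)I$, and $\Sigma_k=\lambda I$ for $k\ge2$. All oracle losses are zero.

Extend the chain to all integer times and fix $t$. Reveal all states and observations outside the window $\{s:|s-t|<\ell\}$. Given this information, each value $k$ of $S_t$ has probability
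$$(\mathbf A^\ell)_{ik}(\mathbf A^\ell)_{kj}/(\mathbf A^{2\ell})_{ij}\ge a^2,$$
where $i=S_{t-\ell}$ and $j=S_{t+\ell}$.

For any states inside the window, the Kullback–Leibler divergence of its observations from i.i.d. $\mathcal N(0,\lambda I)$ is at most
$$\ell p\,(-u-\log(1-u))\le\ell pu^2=1/8 .$$
By Pinsker's inequality and convexity, every mixture of these laws is within total variation distance $1/4$ of that reference law. The conditional laws given $S_t=1$ and given $S_t\ne1$ are therefore within distance $1/2$ of each other.

Every matrix $B$ satisfies $\|B-\Sigma_1\|^2+\|B-\Sigma_2\|^2\ge\lambda^2u^2/2$. Integrating over the common part of the two laws shows that every estimator of $\Sigma_{S_t}$ has risk at least $a^2\lambda^2u^2/4$.

Now project each $\hat\Sigma_{\hat S_t}$ onto the segment joining $\Sigma_1$ and $\Sigma_2$. This does not increase the loss. The resulting time-averaged loss is at most $\lambda^2u^2$ and has mean at least $a^2\lambda^2u^2/4$. It is therefore at least $a^2\lambda^2u^2/8$ with probability at least $a^2/8$.

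b) Let $\Sigma_0$ be diagonal, with $\lfloor p/2\rfloor$ entries equal to $4$ and the others equal to $1$. Put $f_k=1\{k=1\}-\pi_1$ and $r^2=p/(16\sqrt T)\le1/16$. For symmetric $\Theta$ with $|\Theta|\le r$, let $\mathbb P_\Theta$ be the law of the data when
$$\Sigma_k=\Sigma_k(\Theta)=\Sigma_0^{1/2}(I+f_k\Theta)\Sigma_0^{1/2}.$$
The eigenvalues lie in $[3/4,5]$, and $d_k\ge\sqrt2-4r/\sqrt p\ge1/2$.

Let $S'$ be an independent copy of the chain and put $g_t=f_{S_t}f_{S'_t}$. Gaussian integration, followed by $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, gives
$$\int\Big(\frac{d\mathbb P_\Theta}{d\mathbb P_0}\Big)^2d\mathbb P_0=\mathbb E\prod_t\det(I-g_t\Theta^2)^{-1/2}\le e^{Tr^4/2}\,\mathbb E\exp\Big(\frac{|\Theta|^2}2\sum_tg_t\Big).$$
The finite chain $(S_t,S_t')$ is irreducible, and $g_t$ has stationary mean zero. Solving the Poisson equation writes $\sum_tg_t$ as a martingale with bounded increments plus a bounded remainder, with bounds depending only on $\mathbf A$. By Hoeffding's lemma, the last display is at most
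$$\exp(CTr^4+C)\le e^{C'p^2}.$$

For $0<\vartheta<1$, a volume comparison gives a $\vartheta r$-separated subset of $\{|\Theta|\le r\}$ with at least $\vartheta^{-p^2/2}$ elements. The corresponding matrices $\Sigma_1(\Theta)$ are at Frobenius distance at least $f_1\vartheta r$ from each other.

Let $\mathcal E_\Theta$ be the event that $|\hat\Sigma_j-\Sigma_1(\Theta)|<f_1\vartheta r/2$ for some $j$. At most $K$ of these events occur at once. Hence some $\Theta$ in the set has $\mathbb P_0(\mathcal E_\Theta)\le K\vartheta^{p^2/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_\Theta(\mathcal E_\Theta)^2\le Ke^{C'p^2}\vartheta^{p^2/2}\le1/4$$
for a sufficiently small $\vartheta$ depending only on $\mathbf A$. Outside $\mathcal E_\Theta$,
$$\min_j\|\hat\Sigma_j-\Sigma_1(\Theta)\|^2\ge\frac{f_1^2\vartheta^2r^2}{4p}=\frac{f_1^2\vartheta^2}{64\sqrt T}.\qquad ∎$$
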